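# Sparse Bayesian Learning Attains the Information-Theoretic Limit of Basis Selection in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Rao proved that, without noise, the cost function of sparse Bayesian learning (SBL) is globally minimized at the maximally sparse solution. In this paper, we study the same minimization, over both the prior variances and the noise variance, when the data are noisy. For highly overcomplete Gaussian dictionaries, we show that with high probability the minimizer is unique and interpolates the noise. Nevertheless, its largest weights lie exactly on the generating basis vectors whenever the logarithm of the dictionary size is below an explicit threshold. Above the same threshold, no method can identify these vectors, even if it knows the sparsity, the noise level, and the weights up to a vanishing relative error. Evidence maximization, which has no tuning parameter, is therefore optimal in this regime, including the leading constant. We also give an example in which it succeeds while exhaustive subset search with known sparsity fails.**

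***Index Terms*—Basis selection, evidence maximization, information-theoretic limits, sparse Bayesian learning, support recovery.**

## I. Introduction

Many inverse problems ask which few columns of a large dictionary produced an observed signal. The usual model is

$$t=\Phi w_0+\epsilon, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has columns $\phi_j$, the vector $w_0$ has support $S$ of size $k<N$, and $\epsilon$ is noise. Sparse Bayesian learning (SBL) [1] gives each weight its own prior variance and fits these variances, together with the noise variance, by maximizing the evidence.

Wipf and Rao [2] distinguished two ways in which such a method can fail. A *convergence error* occurs when an algorithm misses the global minimum of the cost. A *structural error* occurs when the global minimum is itself the wrong answer. Their main theorem [2, Th. 1] says that for $\epsilon=0$ the maximally sparse solution globally minimizes the SBL cost. Here we determine how much noise can be added before structural errors appear.

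### A. Current Guarantees

The noiseless theory was sharpened in [3]–[5], which treat the limit of vanishing noise variance and exclude bad local minima when the weights have widely separated magnitudes. With noise, Yee and Atchadé [6] analyze thresholded SBL for orthogonal dictionaries, and Khanna and Murthy [7] prove support recovery from sufficiently many measurement vectors. Ament and Gomes [8] study a coordinate ascent algorithm through its connection to stepwise regression. Xiao and Slock [9] describe the coordinatewise law of regular stationary points when $N$ and $M$ are proportional. None of these results gives a recovery threshold for the global minimum with one noisy vector and an overcomplete dictionary.

The benchmark comes from information theory. For fixed weights and Gaussian noise of variance $\sigma_0^2$, Jin, Kim, and Rao [10] showed that the critical value of $(\log M)/N$ is

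$$\min_{\emptyset\ne T\subseteq S}\frac1{2|T|}\log\Big(1+\frac{\|w_{0,T}\|^2}{\sigma_0^2}\Big). \tag{2}$$

Scarlett and Cevher [11] extended this result and proved a strong converse. The decoders in both papers are given $k$ and the noise level. The adaptive procedure of Ndaoud and Tsybakov [12] needs neither, but loses constant factors.

### B. Noiseless versus Noisy Basis Selection

The proof of [2, Th. 1] sends the cost to $-\infty$ at the sparse solution. Any generic noise removes this singularity. The evidence then prefers to fit the noise exactly with $N$ columns, and $\binom MN$ such fits compete.

We show that the best fit still puts its $k$ largest weights on $S$, and that it does so up to the limit beyond which recovery is impossible. In the setting of [10], that limit is (2). Our result also covers growing $k$, noise vectors of arbitrary shape, and as few as $k+1$ measurements. Unlike [2, Th. 1], it is asymptotic and assumes a Gaussian dictionary.

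### C. Organization of Paper

Section II states the assumptions and reduces SBL to finding a basis of minimum volume. Section III estimates these volumes. Section IV proves the main theorem. Section V proves the matching converse and compares SBL with other methods. One longer proof is placed in the Appendix.

## II. Sparse Bayesian Learning

### A. Model Formulation

With $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma_t=\sigma^2I+\Phi\Gamma\Phi^T$, the SBL cost is

$$L(\gamma,\sigma^2)=\log\det\Sigma_t+t^T\Sigma_t^{-1}t,\qquad \gamma\ge0,\ \sigma^2\ge0. \tag{3}$$

It is $+\infty$ if $t$ lies outside the range of $\Sigma_t$. At a global minimizer $(\hat\gamma,\hat\sigma^2)$, the estimate is the posterior mean $\hat w=\hat\Gamma\Phi^T\hat\Sigma_t^{-1}t$. Put

$$\lambda=\log M,\quad \Lambda=N+\lambda,\quad n=N-k,\quad \sigma_0=\|\epsilon\|/\sqrt N,\quad w_{\min}=\min_{i\in S}|w_{0,i}|.$$

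We let $M\to\infty$ and allow $N,k,w_0,\epsilon$ to depend on $M$, subject to three assumptions.

- **(A1)** The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables. The vectors $w_0$ and $\epsilon\neq0$ are deterministic.
- **(A2)** $1\le k<N\le e^{\sqrt\lambda}$ and $k\log(N\lambda)=o(\Lambda)$.
- **(A3)** $w_{\min}/\sigma_0$ is bounded away from zero.

Random signals and noise independent of $\Phi$ are covered by conditioning. The second part of (A2) is automatic for bounded $k$. In general it gives $k=o(\Lambda)$, so $n+\lambda\sim\Lambda$.

For $T\subseteq S$, let $\tau_T^2=\sigma_0^2+\|w_{0,T}\|^2$, and let $\tau_\ell=\min_{|T|=\ell}\tau_T$. The threshold is $\mathcal C$, where

$$\mathcal I(\tau)=n\log\frac{\tau}{\sigma_0}+\sum_{i\in S}\log\max\Big(1,\frac{\tau}{|w_{0,i}|}\Big),\qquad \mathcal C=\min_{1\le \ell\le k}\frac{\mathcal I(\tau_\ell)}{\ell}. \tag{4}$$

We write "whp" for "with probability tending to one," and $C$ for absolute constants. The notation $a\lesssim b$ means $a\le e^{o(\Lambda)}b$, uniformly over the index sets involved. In particular, $(N\lambda)^{Ck}\lesssim1$. All inequalities are meant for large $M$.

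### B. The Cost Function as a Volume

A *basis* is a set $B$ of $N$ columns. Let $w^B$ be the solution of $t=\Phi w$ supported on $B$, and define the *volume*

$$V_B=|\det\Phi_B|\prod_{i\in B}|w_i^B|. \tag{5}$$

Almost surely, any $N$ columns of $[\Phi,t]$ are linearly independent and all volumes are distinct. To see this, note that each assertion is the nonvanishing of a polynomial in $(\Phi,t)$. Each holds for generic pairs, since $V_B$, as a function of $t$, vanishes on a union of hyperplanes that determines $B$. Each is also preserved by invertible maps of $\mathbb R^N$, and such a map takes a generic pair to one with $t-\Phi w_0=\epsilon$. The polynomials therefore remain nonzero after substituting (1). The same holds when independent Gaussian columns are appended.

Let $\hat B$ be the basis of least volume. The first lemma follows the arguments of [2, Th. 2 and Lemma 3].

*Lemma 1:* The unique minimizer of $L(\gamma,0)$ is $\gamma_i=(w_i^{\hat B})^2$, and its posterior mean is $w^{\hat B}$.

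*Proof:* If $\gamma$ has support $B$, then

$$L(\gamma,0)=2\log|\det\Phi_B|+\sum_{i\in B}\big(\log\gamma_i+(w_i^B)^2/\gamma_i\big)\ge N+2\log V_B,$$

with equality only at $\gamma_i=(w_i^B)^2$.

For any $\gamma$ of finite cost, set $z=\Sigma_t^{-1}t$. Then $\gamma$ lies in the polyhedron $\{\gamma'\ge0:\Phi\Gamma'\Phi^Tz=t\}$, so it is a convex combination of vertices plus a nonnegative vector. Each vertex has at most $N$ nonzero entries, and hence exactly $N$ by general position. At each vertex, the second term of (3) equals $t^Tz$. Since $\log\det$ is concave and strictly increasing, $L(\gamma,0)$ is at least the corresponding average of the vertex costs, and strictly larger if the added vector is nonzero. ■

*Lemma 2:* Whp, the joint minimizer of (3) is unique, with $\hat\sigma^2=0$, $\hat w=w^{\hat B}$, and $\hat\gamma_i=\hat w_i^2$.

*Proof:* Append $\lceil\sqrt M\rceil$ independent standard Gaussian columns $g_j$. The columns outside $S$ are exchangeable, so the least-volume basis of the enlarged dictionary contains some $g_j$ with probability at most $N\lceil\sqrt M\rceil/(M-k)\to0$.

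We claim that whp $I=\sum_jc_jg_jg_j^T$ for some $c\ge0$. By Chebyshev's inequality, whp all empirical second and fourth mixed moments of the coordinates of the $g_j$ are within $M^{-1/5}$ of their means. Also, whp $\max_j\|g_j\|^2\le4N\lambda$.

If the claim fails, separation gives a symmetric $X$ with $\|X\|_F=1$, $\operatorname{tr}X<0$, and $Y_j=g_j^TXg_j\ge0$ for all $j$. The average of $Y_j$ is then at most $NM^{-1/5}$, while the average of $Y_j^2$ is at least $2-N^2M^{-1/5}$. This contradicts $Y_j^2\le4N\lambda Y_j$.

Consequently, $L(\gamma,\sigma^2)$ equals the zero-noise cost of $(\gamma,\sigma^2c)$ in the enlarged dictionary. Lemma 1, applied to that dictionary, completes the proof. ■

## III. Analysis of Basis Volumes

### A. Exchanging One Column

A union bound over all bases loses a factor of $M$, which would change the threshold. The next lemma lets us fix one column in advance while retaining control of the weights. It rests on the classical Lagrange interpolation formula.

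*Lemma 3:* Append an independent Gaussian column $\phi$. For a basis $B$ of the original dictionary and $i\in B$, let $B_i$ be $B$ with $\phi_i$ replaced by $\phi$. If $f$ is a maximum of finitely many norms of affine functions of $w$, and $q\in\{0,\dots,N-1\}$, then

$$\frac{f(w^B)^q}{V_B}\le\sum_{i\in B}\frac{f(w^{B_i})^q}{V_{B_i}}. \tag{6}$$

*Proof:* Let $c=\Phi_B^{-1}\phi$. The representations of $t$ on $B\cup\{\phi\}$ form a line $w(z)$, with weight $z$ on $\phi$ and weights $w^B-zc$ on $B$. The numbers $z_i=w_i^B/c_i$ are nonzero and distinct by general position, and $w(z_i)=w^{B_i}$. Since $|\det\Phi_{B_i}|=|c_i\det\Phi_B|$,

$$V_{B_i}=V_B\prod_{j\ne i}|1-z_i/z_j|.$$

Every polynomial $p$ of degree below $N$ satisfies $p(0)=\sum_ip(z_i)/\prod_{j\ne i}(1-z_i/z_j)$. Choose an affine functional $A$ with $|A|\le f$ and $A(w^B)=f(w^B)$, and take $p(z)=A(w(z))^q$. ■

### B. Volumes for Pure Noise

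Put $\alpha=1/\lambda$ and $s=1-\alpha$. For $1\le d\le N$, let $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ and

$$Q_d=\binom M{d-1}\frac{(2e\lambda)^{d-1}}{\omega_d}.$$

From (A2) and $\omega_d/\omega_{d+1}\le\sqrt{d/(2\pi)}$, we have

$$\log Q_d=(d-1)\lambda+O(d\sqrt\lambda),\qquad Q_{d+1}\le3\lambda MQ_d. \tag{7}$$

For $y\in\mathbb R^d\setminus\{0\}$ and an invertible $d\times d$ matrix $\Psi$, write $x=\Psi^{-1}y$ and $V(\Psi,y)=|\det\Psi|\prod_i|x_i|$. Also put

$$u=x/\|x\|,\quad \chi=\|y\|/\|x\|,\quad a=\Psi^Ty/\|y\|,\quad a^\perp=a-\chi u. \tag{8}$$

*Lemma 4:* Let $\Psi$ be standard Gaussian and $V=V(\Psi,y)$. Then

$$\binom M{d-1}\,\mathrm EV^{-s}\lesssim\big(Q_d/\|y\|^d\big)^s. \tag{9}$$

Under the tilted law $\tilde{\mathrm E}[\,\cdot\,]=\mathrm E[\,\cdot\,V^{-s}]/\mathrm EV^{-s}$, the variable $\chi$ is chi distributed with $\nu=1+s(d-1)$ degrees of freedom and is independent of $(u,a^\perp)$. Given $u$, the vector $a^\perp$ is standard Gaussian in $u^\perp$.

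*Proof:* Rotate $y$ to the first axis. Then $a$ is the first row of $\Psi$, the vector $u$ is normal to the other rows, and $\chi=a^Tu$. Let $R$ be the $(d-1)$-dimensional volume of the other rows.

By rotation invariance, $\chi$, $R$, and $(u,a^\perp)$ are independent. Here $\chi$ has one degree of freedom, $u$ is uniform on the sphere, and $a^\perp$ is standard Gaussian in $u^\perp$. The variable $R$ is a product of independent chi variables with $2,\dots,d$ degrees of freedom. Since

$$V=\|y\|^d\chi^{1-d}R\prod_i|u_i|,$$

the claims about the tilted law follow.

The chi moments in $\mathrm E[\chi^{d-1}/R]$ telescope to $1$. Jensen's inequality and the Dirichlet integral give

$$\|y\|^{sd}\,\mathrm EV^{-s}\le \mathrm E\prod_i|u_i|^{\alpha-1}=\frac{2\,\Gamma(\alpha/2)^d}{\omega_d\,\Gamma(d\alpha/2)}\le\frac{4d(2\lambda)^{d-1}}{\omega_d}.$$

Finally, (7) gives $Q_d^{\alpha}=e^{d-1+o(\Lambda)}$, which yields (9). ■

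The functions $(1+\chi)^k$ and $\chi^{-r}$ are negatively correlated, and $\tilde{\mathrm E}(1+\chi)^k\le(CN)^{k/2}$. Hence, for $0\le r<\nu$,

$$\tilde{\mathrm E}[(1+\chi)^k\chi^{-r}]\lesssim\tilde{\mathrm E}\chi^{-r}=\frac{\Gamma((\nu-r)/2)}{2^{r/2}\,\Gamma(\nu/2)}. \tag{10}$$

If $r<\nu-1$, the right side is at most $(\nu-r-1)^{-r/2}$, because $(\log\Gamma)'(z)>\log(z-\frac12)$ for $z>\frac12$.

The next lemma shows that the scale $Q_d$ is attained.

*Lemma 5:* Fix $y\in\mathbb R^n\setminus\{0\}$. Among $M-k$ independent standard Gaussian vectors in $\mathbb R^n$, whp some $n$ form a matrix $\Psi$ with $V(\Psi,y)\lesssim\|y\|^n/Q_n$ and $\|\Psi^{-1}y\|\le\lambda\|y\|$.

*Proof:* See the Appendix. ■

### C. Volumes with a Signal Present

It suffices to prove our results along subsequences on which $k/N$ and $N/\lambda$ converge in $[0,\infty]$. Whp, the singular values of $\Xi=[\Phi_S,\epsilon/\sigma_0]$ lie in

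$$[\sqrt N/\kappa,\ \kappa\sqrt N]\quad\text{for a deterministic }\kappa\ge1\text{ with }\kappa^N\lesssim1. \tag{11}$$

Indeed, up to a rotation, $\Xi$ is a Gaussian matrix whose last column has been rescaled to length $\sqrt N$.

- If $k/N\to0$, we may take $\kappa\to1$. The singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ [13].
- Otherwise $N\log(N\lambda)=o(\Lambda)$, and $\kappa=(N\lambda)^3$ works. Whp the Gaussian matrix has Frobenius norm at most $N\lambda$, and each column is at least $1/(N\lambda)$ from the span of the others.

Through the end of Section IV, we condition on a $\Phi_S$ satisfying (11).

Fix $T\subseteq S$, and write $\ell=|T|$, $D=S\setminus T$, $d=n+\ell$, and $\tau=\tau_T$. Let $b_T=\Phi_D^\dagger t$ and $y_T=t-\Phi_Db_T$. The vector $y_T$ is the image of $(w_{0,D}-b_T,w_{0,T},\sigma_0)$ under $\Xi$, and $\|y_T\|\le\|t-\Phi_Dw_{0,D}\|$. Therefore

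$$\big(\|w_{0,D}-b_T\|^2+\tau^2\big)^{1/2}\le\kappa\|y_T\|/\sqrt N\le\kappa^2\tau,\qquad \|y_\emptyset\|\le\sqrt N\sigma_0. \tag{12}$$

Let $B$ consist of $D$ and $d$ independent Gaussian columns from outside $S$. Their projections onto $\operatorname{span}(\Phi_D)^\perp\cong\mathbb R^d$ form a standard Gaussian matrix $\Psi$. Their weights in $w^B$ are $x=\Psi^{-1}y_T$, and

$$V_B=\det(\Phi_D^T\Phi_D)^{1/2}\;V(\Psi,y_T)\prod_{i\in D}|w_i^B|. \tag{13}$$

The components of these columns in $\operatorname{span}(\Phi_D)$ are independent of $\Psi$. Thus, given $\Psi$,

$$w_D^B\sim\mathcal N\big(b_T,\ \|x\|^2(\Phi_D^T\Phi_D)^{-1}\big). \tag{14}$$

We compare all volumes with

$$V_0=N^{N/2}\sigma_0^n\,Q_n^{-1}\prod_{i\in S}|w_{0,i}|.$$

*Lemma 6:* Whp, $V_{\hat B}\lesssim V_0$.

*Proof:* Take $T=\emptyset$ and choose the $n$ other columns by Lemma 5, using only their projections. Then (14) still holds, and $\|x\|\le\lambda\sqrt N\sigma_0$. By (12), whp

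$$|w_i^B|\le|w_{0,i}|+\kappa^2\sigma_0+\kappa\lambda^2\sqrt N\sigma_0\quad\text{for all }i\in S.$$

Assumptions (A2) and (A3) give $\prod_S|w_i^B|\lesssim\prod_S|w_{0,i}|$. Now apply (13). ■

*Lemma 7:* For $B$ as in (13), any $r\ge0$, and any nonnegative function $F$ of $(\chi,u,a^\perp)$,

$$\binom M{d-1}\mathrm E\Big[F\,\|w_D^B-b_T\|^r\Big(\frac{V_0}{V_B}\Big)^{s}\Big]\lesssim\big(M^\ell e^{-\mathcal I(\tau)}\big)^s(\kappa^2\tau\sqrt r)^r\;\tilde{\mathrm E}\big[F(1+\chi)^k\chi^{-r}\big], \tag{15}$$

where $0^0=1$.

*Proof:* For a standard normal $g$, a real $b$, and $\theta>0$,

$$\mathrm E|b+\theta g|^{-s}\le C\lambda\max(|b|,\theta)^{-s}. \tag{16}$$

To see this, let $\mu=\max(|b|,\theta)$. The density of $b+\theta g$ is at most $C/\mu$ on $[-\mu/2,\mu/2]$, where $|z|^{-s}$ has integral at most $2\lambda\mu^\alpha$. Elsewhere, $|z|^{-s}\le2\mu^{-s}$.

Condition on $\Psi$ and put $\rho=\|x\|/\sqrt N$. The covariance in (14) has eigenvalues in $[\rho^2/\kappa^2,\kappa^2\rho^2]$. Moreover, $\|z\|^r\le(\kappa\rho\sqrt r)^r\exp(\|z\|^2/(4\kappa^2\rho^2))$. Comparing Gaussian densities gives

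$$\mathrm E\Big[\|w_D^B-b_T\|^r\prod_{i\in D}|w_i^B|^{-s}\,\Big|\,\Psi\Big]\le(\kappa\rho\sqrt r)^r(\sqrt2\kappa^2)^k\prod_{i\in D}\mathrm E|b_{T,i}+\sqrt2\kappa\rho g|^{-s}.$$

By (12), $\rho\le\kappa\tau/\chi$ and

$$(1+\chi)\max(|b_{T,i}|,\kappa\rho)\ge|b_{T,i}|+\kappa\|y_T\|/\sqrt N\ge\max(|w_{0,i}|,\tau).$$

With (16), the conditional expectation is therefore

$$\lesssim(\kappa^2\tau\sqrt r/\chi)^r(1+\chi)^k\prod_{i\in D}\max(|w_{0,i}|,\tau)^{-s}.$$

Insert this in (13) and average over $\Psi$ using Lemma 4. We have $\det(\Phi_D^T\Phi_D)^{1/2}\|y_T\|^d\ge\kappa^{-N}N^{N/2}\tau^d$. This gives (15) with $M^\ell e^{-\mathcal I(\tau)}$ replaced by

$$\frac{Q_d}{Q_n}\cdot\frac{\sigma_0^n\prod_S|w_{0,i}|}{\tau^d\prod_D\max(|w_{0,i}|,\tau)}=\frac{Q_d}{Q_n}e^{-\mathcal I(\tau)}.$$

The equality uses $|w_{0,i}|\le\tau$ for $i\in T$. By (7), $Q_d/Q_n\lesssim M^\ell$. ■

## IV. Analysis of Global Minima

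We can now prove the main result.

*Theorem 1:* Assume (A1)–(A3), and suppose that

$$\log M\le(1-\eta)\,\mathcal C$$

for a fixed $\eta\in(0,1)$. Then whp the cost (3) has a unique global minimizer over $(\gamma,\sigma^2)$. It satisfies $\hat\sigma^2=0$, $\hat\gamma_i=\hat w_i^2$, and

$$\min_{i\in S}|\hat w_i|>\max_{j\notin S}|\hat w_j|. \tag{17}$$

Moreover, $\|\hat w_S-w_{0,S}\|/w_{\min}\to0$ in probability.

*Proof:* By Lemma 2, it remains to study $\hat w=w^{\hat B}$. For nonempty $T$, monotonicity of $\mathcal I$ gives $|T|\lambda\le(1-\eta)\mathcal I(\tau_T)$. By (A3), $\mathcal I(\tau_T)$ is also at least a fixed multiple of $n$. Hence there is a fixed $\beta>0$ such that

$$(1-\delta)\,\mathcal I(\tau_T)\ge|T|\lambda+\beta\Lambda\qquad(T\ne\emptyset,\ 0\le\delta\le\eta/2). \tag{18}$$

At $\tau=\tau_1$, the sum in (4) is $O(k)$ by (A3). Therefore

$$\frac n2\log\Big(1+\frac{w_{\min}^2}{\sigma_0^2}\Big)\ge\lambda+\frac{\beta\Lambda}2. \tag{19}$$

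Append a column $\phi$ as in Lemma 3. Let $\mathcal B_T$ be the family of bases that contain $\phi$ and meet $S$ exactly in $S\setminus T$. It has at most $\binom M{d-1}$ members, so Lemma 7 bounds expected sums over $\mathcal B_T$. Since $s<1$, inequality (6) remains true when every term is raised to the power $s$.

**Case 1: $N/\lambda\to0$.** If $\hat B\not\supseteq S$, then (6) with $q=0$ gives

$$(V_0/V_{\hat B})^s\le\sum_{T\ne\emptyset}\sum_{B\in\mathcal B_T}(V_0/V_B)^s.$$

By (10), (15), and (18), the right side has mean $\lesssim e^{-s\beta\Lambda}$. Markov's inequality and Lemma 6 show that whp $\hat B\supseteq S$.

At most $M\binom M{n-1}$ bases of the original dictionary contain $S$. For each of them, (12) gives

$$\|w^B-w_0\|\le\kappa^2\sigma_0+\|w_S^B-b_\emptyset\|+\sqrt N\sigma_0/\chi.$$

Take $r=sn$, so that $\nu-r=\alpha$. Using $z^p\le e^z\,\Gamma(p+1)$,

$$N^{r/2}\,\tilde{\mathrm E}\chi^{-r}=\frac{\Gamma(\alpha/2)(N/2)^{r/2}}{\Gamma(\nu/2)}\le\lambda Ne^{N/2}.$$

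In this case $e^{O(N)}\lesssim1$. Applying (15) and (10) to each of the three terms, with $\mathcal I(\sigma_0)\ge0$, gives

$$\mathrm E\sum_{B\supseteq S}\big(\|w^B-w_0\|^nV_0/V_B\big)^s\lesssim M\sigma_0^{sn}.$$

By Markov's inequality and Lemma 6, whp $\|\hat w-w_0\|\le\sigma_0e^{(1+o(1))\lambda/n}$. On the other hand, (19) and $\lambda/n\to\infty$ give $w_{\min}\ge\frac12\sigma_0e^{(1+\beta/2)\lambda/n}$. Thus $\|\hat w-w_0\|=o(w_{\min})$ whp, which proves both claims.

**Case 2: $N/\lambda$ is bounded away from zero.** Now $\Lambda=O(N)$, $k=o(N)$, $\kappa\to1$, and $\nu\sim N$ uniformly in $T$. Fix a small $\delta\le\min(\eta/2,1/10)$, and set $q=\lfloor\delta n\rfloor$ and $r=sq$. Define

$$\zeta=\sigma_0\frac{\sqrt{2\lambda/N}+\sqrt\delta}{1-3\delta},\qquad f(w)=\max\Big\{\frac{\|w_S-b_\emptyset\|}{2\sigma_0\sqrt\delta},\ \max_{j\notin S,\ j\le M}\frac{|w_j|}{\zeta}\Big\}.$$

Let $\mathcal A$ be the event that $|\phi_j^Ty_\emptyset|\le\sqrt{2\lambda}\|y_\emptyset\|$ for all $j\notin S$, $j\le M$. The Gaussian tail bound gives $\mathrm P(\mathcal A^c)=O(\lambda^{-1/2})$. We claim that for every $T$,

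$$\mathrm E\Big[\mathbf 1_{\mathcal A}\sum_{B\in\mathcal B_T}f(w^B)^r(V_0/V_B)^s\Big]\lesssim1. \tag{20}$$

We use (10) throughout, noting that $\nu-2r-1\ge(1-3\delta)N$.

First let $T\ne\emptyset$. By (12),

$$\sigma_0\sqrt\delta\,f(w^B)\le2\kappa^2\tau+\|w_D^B-b_T\|+\kappa\tau\sqrt N/\chi.$$

Lemma 7 bounds the left side of (20), up to a factor $e^{o(\Lambda)}$, by

$$\Big(\frac{C\tau}{\sigma_0\sqrt\delta}\Big)^r\big(M^\ell e^{-\mathcal I(\tau)}\big)^s\le\Big[(C/\sqrt\delta)^{\delta N}e^{-\beta\Lambda}\Big]^s.$$

Here we used $(\tau/\sigma_0)^q\le e^{\delta\mathcal I(\tau)}$ and (18). The last expression is at most one when $\delta$ is small enough.

Now let $T=\emptyset$. We treat the entries of the maximum defining $f$ separately; at most $N+1$ of them are nonzero at $w^B$. By Lemma 7, the first entry contributes $\lesssim1$, because

$$(\kappa^2\sigma_0\sqrt r)^r\big((1-3\delta)N\big)^{-r/2}\le(2\sigma_0\sqrt\delta)^r.$$

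For an original column $j\in B\setminus S$, (8) gives $w_j^B=\|y_\emptyset\|(a_j-a_j^\perp)/\chi^2$. On $\mathcal A$, therefore,

$$|w_j^B|^r\le F:=\big(\sigma_0\sqrt N(\sqrt{2\lambda}+|a_j^\perp|)/\chi^2\big)^r.$$

By Lemma 4, under the tilted law $a_j^\perp$ is independent of $\chi$ and has $L^r$ norm at most $\sqrt r\le\sqrt{\delta N}$. Minkowski's inequality and (10) give $\tilde{\mathrm E}[F(1+\chi)^k]\lesssim\zeta^r$. Lemma 7, with this $F$ and exponent zero, completes the proof of (20).

Sum (20) over the $2^k\lesssim1$ sets $T$. Lemma 3, Markov's inequality, and Lemma 6 give $f(\hat w)^q\lesssim1$ whp. Since $q$ is of order $\Lambda$, it follows that $f(\hat w)\le1+o(1)$. By (12), $\|b_\emptyset-w_{0,S}\|^2\le(\kappa^4-1)\sigma_0^2=o(\sigma_0^2)$. Thus, whp,

$$\|\hat w_S-w_{0,S}\|\le3\sigma_0\sqrt\delta,\qquad\max_{j\notin S}|\hat w_j|\le(1+o(1))\zeta.$$

Finally, (19) implies $w_{\min}^2\ge\sigma_0^2(2\lambda/N+\beta)$. Both claims follow because $\lambda/N$ is bounded and $\delta$ is arbitrarily small. ■

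Three points help in interpreting the theorem.

1) The minimizer has $N$ nonzero weights, so its support cannot equal $S$. Property (17) is the success criterion used in the noisy experiments of [2, Sec. VI-C].
2) The estimator uses no information about $k$, $\sigma_0$, or the weights. The value of $k$ is needed only to cut off the resulting ranking.
3) The condition depends on the noise only through $\|\epsilon\|$.

## V. Comparative Analysis of the Threshold

### A. A Matching Converse

Fix values $w_1,\dots,w_k$ and a noise level $\sigma_0$ satisfying (A2) and (A3), and compute $\mathcal C$ from them. Form $w_0$ by placing the values $\theta_iw_i$ at uniformly random distinct positions, where the $\theta_i$ are independent and uniform on $[1,1+1/\lambda]$. Let $\Phi$ be standard Gaussian and $\epsilon\sim\mathcal N(0,\sigma_0^2I)$.

Passing from the nominal values to the realized ones changes each $\mathcal I(\tau_\ell)$ by $O(N/\lambda)+O_{\mathrm P}(\sqrt N)=o_{\mathrm P}(\Lambda)$. Theorem 1 therefore applies to this model whenever $\log M\le(1-\eta)\mathcal C$.

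The converse combines sphere packing with the device, used in [10] and [11], of revealing part of the support.

*Theorem 2:* In this model, suppose that $\log M\ge(1+\eta)\mathcal C$ for a fixed $\eta>0$. Then every estimator based on $(\Phi,t,k,\sigma_0,w_1,\dots,w_k)$ finds $S$ with probability tending to zero.

*Proof:* Choose $\ell$ with $\mathcal I(\tau_\ell)\le\ell\lambda/(1+\eta)$, and put $\tau=\tau_\ell$. By (A3), $n=O(\ell\lambda)$, so $\Lambda=O(\ell\lambda)$. Let $T$ hold the positions of the $\ell$ smallest nominal magnitudes. Reveal the position of each remaining value, and call this set of positions $D$.

Whp, (11) holds and $\|y_\emptyset\|^2\ge\sigma_0^2(n-\Lambda^{3/4})$. Given $\Phi$ and all positions, the components of $t$ inside and orthogonal to $\operatorname{span}(\Phi_S)$ are independent. On the event just described, the conditional density of $t$ is thus at most

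$$\frac{(\lambda\kappa/\sqrt N)^k}{\prod_i|w_i|}\cdot\frac{e^{-\|y_\emptyset\|^2/(2\sigma_0^2)}}{(2\pi\sigma_0^2)^{n/2}}\lesssim\frac{(2\pi e\sigma_0^2)^{-n/2}}{N^{k/2}\prod_i|w_i|}. \tag{21}$$

On the same event, the first chain of inequalities in (12) places $t$ in the region

$$\|y_T\|\le(1+1/\lambda)\kappa\sqrt N\tau,\qquad |b_{T,i}|\le4\kappa^2\max(|w_i|,\tau)\quad(i\in D).$$

This region depends only on the revealed information. A ball of radius $R$ in dimension $d=n+\ell$ has volume at most $(2\pi eR^2/d)^{d/2}$, and $(N/d)^{d}\le e^k$. The region therefore has volume

$$\lesssim N^{(k-\ell)/2}(2\pi e\tau^2)^{d/2}\prod_{i\in D}\max(|w_i|,\tau). \tag{22}$$

The product of (21) and (22) is $\lesssim e^{\mathcal I(\tau)}$. There are at least $\binom{M-k}\ell=M^{\ell(1-o(1))}$ equally likely sets $T$, and their decision regions are disjoint. The success probability is at most $o(1)+\exp(\mathcal I(\tau)-\ell\lambda+o(\ell\lambda))$, which tends to zero. ■

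### B. Comparison with Other Methods

When $k=o(N)$, the sum in (4) is negligible, and $\mathcal C/N$ is asymptotic to (2). The global minimum of SBL therefore attains the limit of [10] without the side information used there.

Suppose next that all $k$ weights have magnitude $\sigma_0$, with $k\to\infty$ and $\log k\le\lambda^{1/3}$. The SBL threshold is then $N\sim2k\log M/\log(1+k)$. Signed support recovery by the Lasso, the noisy form of Basis Pursuit, requires about $2k\log M$ measurements [14].

With very few measurements, the sum in (4) matters. Take $N=3$ and $k=2$, with weights $\sigma_0M^{1.2}$ and $\sigma_0M^{1.8}$. Then $\mathcal I(\tau_1)\sim1.2\lambda$ and $\mathcal I(\tau_2)\sim2.4\lambda$, so SBL succeeds by Theorem 1.

Least squares over all pairs of columns fails on this example. Whp, two columns outside $S$ have azimuths about the axis $t$ that differ by at most $M^{-1.9}$. Their polar angles are independent of the azimuths, so their span leaves a residual of $O_{\mathrm P}(\|t\|M^{-1.9})=o_{\mathrm P}(\sigma_0)$. The true pair leaves a residual of order $\sigma_0$.

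## VI. Conclusions

Under (A1)–(A3), the absence of structural errors established in [2] persists in noise, up to the threshold beyond which no method can find the support. This holds for the unmodified cost with a learned noise variance, even though its minimizer fits the noise exactly.

Like [2, Th. 1], the result concerns the global minimum, and we do not claim that EM or another efficient algorithm reaches it. Non-Gaussian dictionaries, $N$ growing as a power of $M$, and vanishing $w_{\min}/\sigma_0$ are not covered.

## Appendix: Proof of Lemma 5

We plant a representation of $y$ with small volume, and then use a second moment to show that an unplanted dictionary contains a similar one. The barrier (23) is modeled on the truncation used for branching Brownian motion [15]. Second moments of planted regression models appear in [16].

For $n=1$, the first vector works whp. Assume $n\ge2$, and put

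$$M'=M-k,\quad h=\lceil n\lambda^{-1/4}\rceil,\quad m=n-1-h,\quad\lambda'=\lambda-\lambda^{7/8},\quad\Delta=(n+\lambda)^{3/4}.$$

**Step 1: Magnitude patterns.** Let $\mathcal K$ be the set of $K\in\mathbb Z_{\ge0}^m$ whose increasing rearrangement satisfies

$$K_{(j)}+\sum_{i=1}^m\min(K_i,K_{(j)})\le j\lambda',\qquad j=1,\dots,m. \tag{23}$$

For $m=0$, it has one element. For $m\ge1$, rounding down preserves (23), so $|\mathcal K|$ is at least the volume of the set of nonnegative real solutions.

On each of the $m!$ orderings, substitute $z_j=(m-j+2)(K_{(j)}-K_{(j-1)})$, with $K_{(0)}=0$. The Jacobian is $(m+1)!$, and (23) becomes $z_1+\dots+z_j\le j\lambda'$. Every point of the simplex $\{z\ge0:\sum z_j\le m\lambda'\}$ has a cyclic shift satisfying these constraints. This is the classical cycle lemma: start just after a maximum of the centered partial sums. Hence

$$\frac{(m\lambda')^m}{m\,(m+1)!}\le|\mathcal K|\le(m\lambda+1)^m.$$

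Since $(h+1)\log\lambda=o(\Lambda)$, Stirling's formula gives $(e\lambda)^n\lesssim|\mathcal K|\le e^{O(n\sqrt\lambda)}$. Consequently,

$$\Theta:=\frac{2^n|\mathcal K|}{\omega_n}\binom{M'}{n-1}\quad\text{satisfies}\quad Q_n\lesssim\Theta,\qquad\log\Theta=(n-1)\lambda+O(n\sqrt\lambda).$$

**Step 2: The planted law.** Let $H=\log\Theta-2\Delta-\log(n^{n/2}/\sqrt{n!})$. Draw $v_i=\pm e^{-K_i-U_i}$, with independent fair signs and independent $U_i$ uniform on $[0,1]$. The levels are chosen as follows:

- $K_1=\dots=K_h=0$;
- $(K_{h+1},\dots,K_{n-1})$ is uniform on $\mathcal K$;
- $K_n=\big\lceil H-\log\big(\|v'\|^n/\prod_{i<n}|v_i|\big)\big\rceil$, where $v'=(v_1,\dots,v_{n-1})$.

By (23) with $j=m$, the last logarithm lies between $-n$ and $(n-2)\lambda'+O(n\sqrt\lambda)$. It follows that $\lambda/2\le K_n\le2n\lambda$. In particular, $(\|v\|/\|v'\|)^n\to1$, and

$$H\le\log\Big(\|v\|^n\big/\prod_i|v_i|\Big)\le H+3. \tag{24}$$

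On its support, the density of $v$ is $\pi(v)=1/(2^n|\mathcal K|\prod_i|v_i|)$.

Under the *planted law*, $\Psi$ is an independent $n\times n$ standard Gaussian matrix and $y=\Psi v$. Let $p_0$ be the resulting density of $y$. Let $\mathcal E$ be the set of pairs $(\Psi,y)$ for which $v=\Psi^{-1}y$ lies in the support of $\pi$ and the following conditions hold:

- (a) the least singular value of $\Psi$ is at least $e^{-2\sqrt\lambda}$, and $1/\lambda\le\|y\|/\|v\|\le n\lambda$;
- (b) $\Theta e^{-3\Delta}\le\|y\|^n/V(\Psi,y)\le\Theta e^{-\Delta}$;
- (c) $p_0(y)\ge1/(\lambda\omega_n\|y\|^n)$.

The planted probability of $\mathcal E$ tends to one. For (a), considering the distance of each column from the span of the others bounds the first failure probability by $n^{3/2}e^{-2\sqrt\lambda}$. The ratio $\|y\|/\|v\|$ is a chi variable with $n$ degrees of freedom.

For (b), use (24) and the chi-variable estimates

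$$n\log\frac{\|y\|}{\|v\|}=\frac n2\log n+O_{\mathrm P}(\sqrt n),\qquad\log|\det\Psi|=\frac12\log n!+O_{\mathrm P}(\sqrt n).$$

For (c), condition (a) confines $\log\|y\|$ to an interval of length $O(\sqrt\lambda)$. The integral of $1/(\lambda\omega_n\|y\|^n)$ over this shell is $O(\lambda^{-1/2})$.

**Step 3: The second moment.** The probability in Lemma 5 does not depend on $y$, by rotation and scaling. We may therefore draw $y$ from $p_0$, independently of the $M'$ vectors. For an $n$-subset $B$, ordered by index, the likelihood ratio of the planted law to this law is

$$W_B=\frac{\pi(\Psi_B^{-1}y)}{|\det\Psi_B|\,p_0(y)}.$$

Put $Z_B=W_B\mathbf 1\{(\Psi_B,y)\in\mathcal E\}$, and let $Z$ be the average of $Z_B$ over all $B$. Then $\mathrm EZ\to1$. By (a) and (b), the event $Z>0$ implies the conclusion of the lemma. It suffices to prove $\mathrm EZ^2\le1+o(1)$.

Two uniformly chosen subsets $B,B'$ share exactly $j$ elements with probability at most $(n^2/M')^j$. Let $D=B\cap B'$, and let

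$$R_B=\mathrm E[W_B\mid\Psi_D,y]=p(y\mid\Psi_D)/p_0(y),$$

where $p$ denotes a planted conditional density. Given $(\Psi_D,y)$, the variables $W_B$ and $W_{B'}$ are independent. The bounds below hold whichever positions $D$ occupies within $B$ or $B'$.

*Overlap $j=0$.* Here $R_B=R_{B'}=1$, so $\mathrm E[Z_BZ_{B'}]\le1$.

*Overlap $1\le j\le h/2$.* Joint convexity of $(p,p_0)\mapsto p^2/p_0$, followed by a Gaussian integral, gives

$$\mathrm ER_B^2\le\mathrm E_v\mathrm E_{\Psi_D}\int\frac{p(y\mid\Psi_D,v)^2}{p(y\mid v)}\,dy=\mathrm E_v\Big(1+\frac{\|v_D\|^2}{\|v_{D^c}\|^2}\Big)^n.$$

We have $\|v_D\|^2\le j$ and $\|v_{D^c}\|^2\ge h/(2e^2)$. By the Cauchy–Schwarz inequality, $\mathrm E[Z_BZ_{B'}]\le e^{15j\lambda^{1/4}}$. These overlaps contribute $o(1)$ to $\mathrm EZ^2$.

*Overlap $h/2<j\le n-2$.* The density $\pi$ is at most $1/|\mathcal K|$ times the sum, over $\mathcal K$ and the at most $2n\lambda$ values of $K_n$, of the product densities with all levels fixed.

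Consider one such product law. Let $K_*=\min_{i\notin D}K_i$ and $J=\{i:K_i<K_*\}\subseteq D$. Given $\Psi_D$ and $v_{J^c}$,

$$y=\Psi_Jv_J+\text{constant}+\|v_{D^c}\|\,g,$$

where $g$ is standard Gaussian and $\|v_{D^c}\|\ge e^{-K_*-1}$. The density of $v_J$ is at most $\prod_{i\in J}e^{K_i+1}$. Splitting along $\operatorname{span}(\Psi_J)$ and its orthogonal complement bounds the density of $y$ by

$$e^n\det(\Psi_J^T\Psi_J)^{-1/2}\exp\Big(\sum_{i=1}^n\min(K_i,K_*)\Big).$$

The sum in the exponent is at most $j\lambda'$. Indeed, if $j<h$, then $K_*=0$. Otherwise, one of the $j+1$ smallest levels among the first $n-1$ positions lies outside $D$. Then $K_*$ is at most the $(j+1-h)$th smallest middle level, and (23) applies, with its first term accounting for position $n$.

When $(\Psi_B,y)\in\mathcal E$, conditions (a) and (c) bound both $\det(\Psi_J^T\Psi_J)^{-1/2}$ and $1/p_0(y)$ by $e^{O(n\sqrt\lambda)}$. Since $n<2j\lambda^{1/4}$,

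$$\mathrm E[Z_BZ_{B'}]\le\mathrm E[Z_BR_{B'}]\le\exp\big(j\lambda'+O(j\lambda^{3/4})\big).$$

These overlaps contribute at most $\sum_{j\ge1}\exp(-j\lambda^{7/8}+O(j\lambda^{3/4}))=o(1)$.

*Overlap $j\ge n-1$.* This has probability at most $n^2/\binom{M'}{n-1}$. By (b) and (c), whenever $Z_B\ne0$,

$$Z_B=\frac1{2^n|\mathcal K|\,V(\Psi_B,y)\,p_0(y)}\le\lambda e^{-\Delta}\binom{M'}{n-1}.$$

The contribution is at most $n^2\lambda e^{-\Delta}=o(1)$.

Thus $\mathrm EZ^2\le1+o(1)$, and $\mathrm P(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2\to1$. ■
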